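# Perfectly IID Groups Can Lose Accuracy Linearly in the Depth of Group Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Group federated learning averages models often inside groups and rarely across them. Its convergence bounds suggest that the upper levels cost nothing once every group is IID. We show that this holds up to a constant at each fixed depth, but fails for deep hierarchies. Our results concern convex $\beta$-smooth losses, exact gradients, a fixed grouping, and a constant step size $\eta\le1/\beta$.

For every large $L$, we construct Lipschitz losses in dimension at most $2^L$ on a binary hierarchy of $2^L$ nodes. The nodes have gradient divergence $\delta$, and the loss of every group equals the global loss. With $\eta=1/\beta$ and a start at the optimum, every global aggregation yields excess loss $\Omega(L\delta^2/\beta)$. This is tight at the first global aggregation. Deleting the intermediate aggregations lowers the loss to $O(\delta^2/\beta)$. That comparison follows from a last-iterate bound that we prove for every fixed depth and all aggregation periods, with no logarithmic factor in the horizon.

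## 1. Introduction

Lee et al. (2020) proposed to group the nodes of a federated system so that each group is nearly IID and cheap to synchronize. Suppose that groups aggregate every $\tau_1$ steps and all nodes aggregate every $\tau_1\tau_2$ steps. For convex, $\rho$-Lipschitz, $\beta$-smooth losses and $\eta\le1/\beta$, their Theorem 1 states that

$$F(w(T))-F(w^*)\le\frac1{2\tau_1\tau_2\eta\omega}+\frac{\rho\delta}\beta\big((1+\eta\beta)^{\tau_1}-1\big)+\frac{\rho\Delta}\beta\big((1+\eta\beta)^{\tau_1\tau_2}-1\big).\tag{1}$$

Here $\delta$ and $\Delta$ are the local-to-group and group-to-global divergences. The quantity $1/\omega$ is the largest squared distance to $w^*$ at the start of a global round.

Eq. (1) charges each level for its own divergence, so a level of IID groups is free. Two challenges arise in deciding how far this principle extends.

- **Last-Iterate Challenge:** The bound concerns the model that the system outputs. The usual passage from time averages to last iterates loses a factor $\log T$.
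- **Depth Challenge:** Networks can have many tiers. Averaging never raises a common convex loss, but it changes the subsequent trajectory, and these changes could accumulate across tiers.

We address both challenges with the following contributions.

- **Lower Bound** (Sections 4 and 5): A fixed hierarchy of depth $L$ with perfectly IID groups can multiply the error by $\Omega(L)$. Hence Eq. (1) has no level-by-level extension with a depth-independent constant.
- **Tightness** (Section 4): For IID groups, the factor is at most $1+\ln(T/\tau_1)$ at any depth. Our example attains this order at its first global aggregation.
- **Convergence at Fixed Depth** (Section 4): For arbitrary divergences and periods, the factor is bounded by a function of $L$ alone. For $L=2$, this gives Eq. (1) at global aggregations up to an absolute constant, with linear instead of exponential dependence on the periods.

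## 2. Preliminaries and Related Work

### 2.1 Basics of Federated Learning

Node $i$ has a loss $F_i$ on $\mathbb R^d$ and a weight $\alpha_i>0$, where $\sum_i\alpha_i=1$. The goal is to minimize $F=\sum_i\alpha_iF_i$. A local step is $w_i\leftarrow w_i-\eta\nabla F_i(w_i)$. Aggregating a set of nodes replaces their models by their weighted mean. FedAvg (McMahan et al., 2017) aggregates all nodes periodically.

### 2.2 Related Work on the Depth Challenge

Lin et al. (2020) introduced hierarchical local SGD. Liu et al. (2020) and Lee et al. (2020) gave two-level bounds that are exponential in the periods. Wang et al. (2022) obtained polynomial bounds for any number of levels. Their guarantee concerns time-averaged gradient norms and requires $\eta\beta$ times the global period to be small.

Lower bounds for a single level appear in Woodworth et al. (2020), Glasgow et al. (2022), and Patel et al. (2026). We know of no earlier lower bound that grows with depth.

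### 2.3 Related Work on the Last-Iterate Challenge

Shamir and Zhang (2013) bounded the last iterate of SGD by comparing suffix averages, losing a logarithm. Both of our upper bounds build on this comparison. Related bounds hold for incremental methods (Cai and Diakonikolas, 2024; Liu and Zhou, 2024).

The closest lower bound is that of Harvey et al. (2019), who showed that the logarithm is necessary for subgradient descent on nonsmooth functions. See Kornowski and Shamir (2026) for further nonsmooth lower bounds. In our setting the losses are smooth, every update is nonexpansive, and the logarithm cannot occur at bounded depth.

## 3. Multi-Level Group Federated Learning

A *hierarchy of depth $L$* is a sequence of nested partitions of the nodes. Level $0$ consists of the individual nodes, and level $L$ is a single group. Given positive integers $\tau_1,\dots,\tau_L$, each level-$j$ group is aggregated every $P_j=\tau_1\cdots\tau_j$ steps. FedAvg is the case $L=1$, and Eq. (1) concerns $L=2$.

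All nodes start at $w(0)$. Throughout, $T$ is a positive multiple of $P_L$, and $w(T)$ is the common model after the global aggregation at step $T$. Our problem is to determine how depth affects the worst-case value of $F(w(T))-F(w^*)$.

## 4. Theoretical Analysis

### 4.1 Assumption and Definitions

We assume that each $F_i$ is convex and $\beta$-smooth, that $F$ has a minimizer $w^*$, and that $\eta\le1/\beta$. Write $D=\|w(0)-w^*\|$.

**Definition 1 (Level-Wise Divergence).** For a node or group $a$, let $\alpha_a$ be its total weight, $F^a$ its weighted mean loss, and $a^+$ its parent. Put

$$\Delta_a=\sup_w\|\nabla F^a(w)-\nabla F^{a^+}(w)\|,\qquad\delta_j=\sum_a\alpha_a\Delta_a,\qquad\zeta_j^2=\sum_a\alpha_a\Delta_a^2,$$

where the sums run over level $j-1$.

Thus $\delta_1$ and $\delta_2$ are the $\delta$ and $\Delta$ of Eq. (1). For $\rho$-Lipschitz losses, $\zeta_j^2\le2\rho\delta_j$.

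**Definition 2 (Perfectly IID Hierarchy).** A hierarchy is *perfectly IID* if $F^a=F$ for every group $a$ at levels $1,\dots,L$.

### 4.2 Convergence of Multi-Level Group Federated Learning

**Theorem 1 (Lower Bound).** There are absolute constants $c,C,L_0>0$ with the following property. Let $L\ge L_0$ and $\beta,\delta>0$. Consider the complete binary hierarchy on $2^L$ equally weighted nodes, with

$$\eta=1/\beta,\qquad\tau_1=3,\qquad\tau_2=\dots=\tau_L=2.$$

There are convex, $\beta$-smooth, $C\delta$-Lipschitz losses in dimension at most $2^L$ such that the hierarchy is perfectly IID and each $F_i-F$ is linear with slope of norm $\delta$. Starting from $w(0)=w^*$, every global aggregation satisfies

$$F(w(T))-F(w^*)\ge cL\,\delta^2/\beta.$$

*Proof.* See Section 5 and Appendix A. ∎

**Theorem 2 (Any Depth).** Every perfectly IID hierarchy satisfies

$$F(w(T))-F(w^*)\le\frac{D^2}{2\eta T}+\eta\tau_1\zeta_1^2\Big(1+\ln\frac T{\tau_1}\Big).$$

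**Theorem 3 (Fixed Depth).** For every $L$ there is a constant $C_L$, depending on nothing else, such that every hierarchy of depth $L$ satisfies

$$F(w(T))-F(w^*)\le\frac{D^2}{2\eta T}+C_L\sum_{j=1}^L\eta P_j\zeta_j^2.$$

*Proof of Theorems 2 and 3.* See Appendix B. ∎

### 4.3 Consequences for IID Grouping

**Remark 1 (Price of Depth).** In the setting of Theorem 1 with $T=P_L$, Theorem 2 gives at most $3L\delta^2/\beta$. The worst case is therefore $\Theta(L\delta^2/\beta)$. Extending Eq. (1) with one term per level would give only $7\rho\delta/\beta=O(\delta^2/\beta)$.

**Remark 2 (Non-Monotonicity in Communication).** Keep the losses of Theorem 1 and delete levels $2,\dots,L-1$. By Theorem 3, the excess loss falls to $O(\delta^2/\beta)$. The same happens if all nodes aggregate every three steps. Both less and more communication thus improve on the hierarchy by a factor $\Omega(L)$.

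**Remark 3 (Two Levels).** Since $\eta\beta P_j\le(1+\eta\beta)^{P_j}-1$, Theorem 3 implies Eq. (1) up to an absolute constant. A new argument is needed here because Lemma 2 of Lee et al. (2020) does not hold as stated. For $\eta=\beta=\delta=1$, $\Delta=0$, and $\tau_1=2$, it would keep the model within distance $3$ of centralized gradient descent during a global round.

For a counterexample, take one group with the two losses $F\pm s$, where

$$F(y,s)=\tfrac14(s-\theta y)_+^2+\tfrac14(-s-\theta y)_+^2,\qquad\theta=\tau_2^{-1/2},$$

and continue each square linearly beyond $1$. Centralized descent stays at the origin. After $r$ group rounds, $1-\theta y=(1-\theta^2/2)^r$. The distance therefore reaches at least $(1-e^{-1/2})\sqrt{\tau_2}$.

## 5. Hard Instance

Local drift can supply a force of bounded size, and this force need not be a gradient. We use it to raise one block of coordinates after another as the global aggregation approaches. Each block is much faster than the previous one, so the earlier blocks have no time to fall back. This section describes the ideal dynamics, and Appendix A realizes them with convex losses.

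We choose constants in this order: a small $\kappa\le1/4$, a large integer $m$, a large power of two $\Lambda$, and a large $\sigma$. None depends on $L$. Let $n=Bm$ be the largest multiple of $m$ with $\Lambda^{3n+1}\le2^{L-1}$, so $n=\Theta(L)$.

**Units and Blocks.** A *round* consists of three local steps and the aggregation that follows. Unit $\ell\in\{1,\dots,n\}$ has a state $x_\ell=(y_\ell,c_\ell)\in\mathbb R^2$ and a time scale of $Q_\ell=\Lambda^{2n+\ell}$ rounds. Block $k$ consists of the units $(k-1)m<\ell\le km$. Its state is $x^k=(y^k,c^k)$, and $Y_k$ is the mean of the entries of $y^k$. Set $Y_0=0$ and $Y_{B+1}=1$.

**Coupling.** Let $N$ be the $m\times m$ matrix with $N_{ij}=\kappa/(i-j)$ for $i>j$ and zeros elsewhere. Put

$$H=I+\tfrac12(N+N^\top),\qquad J=\tfrac12(N-N^\top).$$

The skew part $J$ is small, whereas $H$ is large on constant vectors. This is the classical unboundedness of triangular truncation (Kwapień and Pełczyński, 1970). Our use of it is inspired by the counterexample of McIntosh (1972) to Kato's square-root problem for abstract forms.

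**Lemma 1.** We have $\|J\|\le\pi\kappa/2$ and $H\succeq I/2$. Every $y\in\mathbb R^m$ with mean $Y$ satisfies $mY^2\le\nu_m\langle y,Hy\rangle$, where $\nu_m\to0$ as $m\to\infty$.

*Proof.* The first claim is Hilbert's inequality. The Toeplitz matrix $H$ has symbol $\mathsf h(\theta)=1-\kappa\ln|2\sin(\theta/2)|\ge1/2$. By Parseval and Cauchy–Schwarz, we may take $\nu_m$ to be the Fejér mean of $1/\mathsf h$ at $0$. This tends to zero because $1/\mathsf h$ is continuous and vanishes at $0$. ∎

**Profile.** Let $\phi$ be the 1-periodic function equal to $\Gamma(1-e^{-r}-e^{-1})$ on $[0,1)$. It has mean zero, and so does the periodic solution $\xi$ of $\xi'=-\xi+\phi$. Since $\int_0^1e^r\phi(r)\,dr=\Gamma((e-1)^2/e-1)>0$ for $\Gamma>0$, we can fix $\Gamma$ so that $\xi(0)=1$.

**Gates.** With $h(r)=\min\{1,\max\{0,10r\}\}$, define

$$b_k=h(Y_{k+1}-0.5),\qquad\chi_k=h(0.2-Y_{k-1}),\qquad\psi_k=h(0.4-Y_{k-1}).$$

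The gate $b_k$ starts block $k$ when the next slower block is high. The gate $\chi_k$ stops driving it when the next faster block is high. Define a force $v$ and a truncated state $\tilde x$ by

$$v^k(x)=\chi_k\Big(Jy^k-\kappa c^k+\frac\Gamma eb_k\mathbf 1,\ \ -\frac\Gamma\kappa b_k\mathbf 1\Big),\qquad\tilde x^k=\psi_kx^k.$$

**Ideal Process.** Let $a^k(x)=(Hy^k,c^k)+v^k(x)$. Starting from $x(0)=0$, put

$$x_\ell(t+1)=x_\ell(t)-a_\ell(x(t))/Q_\ell,\tag{2}$$

and then reset $c_\ell(t+1)$ to zero if $Q_\ell$ divides $t+1$.

**Lemma 2.** For every $t$ and every unit $\ell$ in block $k$,

$$\big|y_\ell(t)-b_k(t)\,\xi(t/Q_\ell)+b_k(0)\,e^{-t/Q_\ell}\big|\le0.05.\tag{3}$$

In particular, all $y_\ell(t)\ge0.9$ whenever $t$ is a positive multiple of $\Lambda Q_n$.

**Lemma 3.** The norms $\|v(x(t))\|$ and $\|\tilde x(t)\|$ are bounded independently of $t$ and $n$.

Thus a bounded force raises all $n$ coordinates at once.

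## 6. Conclusion

For smooth convex losses with exact gradients, the level-wise accounting behind IID grouping is valid up to a constant at each fixed depth. That constant must grow at least linearly with depth, even when all groups are perfectly IID. For the binary hierarchy of Theorem 1, the linear factor is tight at the first global aggregation.

Our example is high-dimensional and its constant $c$ is very small, so it limits worst-case guarantees and does not predict typical behavior. The exact growth of $C_L$ for arbitrary periods remains open.

## A. Lower Bound for Perfectly IID Hierarchies

### A.1 Proof Outline

- **Step 1** (Tracking): Each unit follows its profile, because the faster units average out (Section A.2).
- **Step 2** (Bounded Force): At any time, all but a few blocks are switched off or nearly at rest (Section A.3).
- **Step 3** (Realization): Convex interpolation gives losses whose three local steps reproduce Eq. (2) (Section A.4).

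### A.2 Proof of Lemma 2

In this section and the next, implicit constants depend only on $\kappa$. Call a quantity *small* if it is $O(m^3(e^{-c_0m}+1/\Lambda))$, where $c_0>0$ is the absolute constant found below. For large $m$ and then large $\Lambda$, small quantities are below $0.05$.

We have $b_B\equiv1$ and $b_k(0)=0$ for $k<B$. Eq. (3) holds at $t=0$. Assume that it holds for all units at all times $t'<t$, and fix a unit $\ell$ in block $k$.

*Slow variation.* Eq. (2) gives $0\le\kappa c_i\le\Gamma$, and the hypothesis gives $y_i=O(1)$. Hence each $y_i$ moves by $O(m/Q_i)$ per round. It follows that $b_k$ moves by $O(m/(\Lambda Q_\ell))$ per round.

*Rare interruptions.* For $k\ge2$, let $\mathcal B_k$ be the set of times $t'$ at which the mean of $\xi(t'/Q_i)$ over block $k-1$ exceeds $0.05$. Let $\mathcal B_1=\emptyset$. Outside $\mathcal B_k$, the hypothesis gives $Y_{k-1}\le0.1$, and so $\chi_k=1$.

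The set $\mathcal B_k$ is periodic, with period dividing $Q_\ell/\Lambda$. For $t'$ uniform over $Q_{(k-1)m}$ consecutive times, the base-$\Lambda$ digits of $t'\bmod Q_{(k-1)m}$ are independent. The fractional parts of $t'/Q_i$ in block $k-1$ can therefore be coupled to within $1/\Lambda$ of independent uniform variables. Since $\xi$ is Lipschitz with mean zero, Hoeffding's inequality bounds the density of $\mathcal B_k$ by $e^{-c_0m}$.

*Forcing.* The $y$-part of $a^k$ equals $(I+N)y^k-f$, where

$$f=\chi_k\big(\kappa c^k-\Gamma e^{-1}b_k\mathbf 1\big)+(1-\chi_k)Jy^k.$$

For $i$ in block $k$, solve the recursion for $c_i$ from its last reset. Replacing $\chi_k$ by $1$ and $b_k$ by its current value shows that $\kappa c_i(t')$ equals $\Gamma b_k(t')(1-e^{-\{t'/Q_i\}})$ up to $O(e^{-c_0m}+m/\Lambda)$. Here braces denote the fractional part. Hence

$$f_i(t')=b_k(t')\phi(t'/Q_i)+O\big(e^{-c_0m}+m/\Lambda+m\mathbf 1_{\mathcal B_k}(t')\big).\tag{4}$$

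*Averaging.* Let $M=(I+N)^{-1}$, indexed by the units of block $k$. It is lower triangular with unit diagonal, and $\|M\|\le2$ because $H\succeq I/2$. Put

$$\bar y_\ell=\sum_{i\le\ell}M_{\ell i}\frac{Q_i}{Q_\ell}y_i=y_\ell+O(1/\Lambda).$$

By Eq. (2), its increment is $(-y_\ell+(Mf)_\ell)/Q_\ell$. Therefore

$$y_\ell(t)=\sum_{t'<t}\frac{(1-1/Q_\ell)^{t-1-t'}}{Q_\ell}\sum_{i\le\ell}M_{\ell i}f_i(t')+O(1/\Lambda).$$

The weights have total mass at most one. On an interval of length at most $Q_\ell/\Lambda$, they have mass at most $1/\Lambda$ and are constant up to a factor $1+O(1/\Lambda)$.

Splitting time into periods of $\mathcal B_k$ shows that the errors in Eq. (4) contribute a small amount. For $i<\ell$, split time into periods of length $Q_i$. The main term then also contributes a small amount, because $\phi$ has mean zero and $b_k$ varies slowly.

For $i=\ell$, replace $b_k(t')$ by $b_k(t)$ and the sum by an integral, again with small error. The result is $b_k(t)(\xi(t/Q_\ell)-e^{-t/Q_\ell})$. Finally, $(b_k(t)-b_k(0))e^{-t/Q_\ell}$ is small. This proves Eq. (3).

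At a positive multiple of $\Lambda Q_n$, every $\xi(t/Q_\ell)$ equals $1$. Block $B$ then has all $y_\ell\ge0.9$, which gives $b_{B-1}=1$. Repeating this argument down the blocks proves the last claim. ∎

### A.3 Proof of Lemma 3

Fix $t$, and let $k_0\in\{0,\dots,B\}$ be the largest index with $Y_{k_0}(t)<0.4$. For $k\ge k_0+2$, we have $\chi_k=\psi_k=0$. Blocks $k_0$ and $k_0+1$ contribute $O(m)$ to the squared norms.

It remains to treat $k<k_0$, so suppose $k_0\ge2$. Consider the preceding $Q_{(k_0-1)m}$ rounds, or all preceding rounds if there are fewer. By slow variation, $Y_{k_0}<0.5$ throughout, so $b_{k_0-1}=0$. Eq. (3) gives $|Y_{k_0-1}|\le0.05$, and by downward induction $b_k=0$ throughout for every $k<k_0$. If these rounds begin at time zero, then $x^k(t)=0$.

Otherwise, note that $b_k=0$ implies $\langle a^k,x^k\rangle\ge\frac14\|x^k\|^2$ and $\|a^k\|=O(m)\|x^k\|$. The energy $\sum_\ell Q_\ell\|x_\ell\|^2$ of block $k$ therefore falls by at least $\frac14\|x^k\|^2$ per round. This is at least a fraction $1/(4Q_{km})$ of the energy, and resets only lower it further. Hence

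$$\|x^k(t)\|^2\le O(m\Lambda^m)\exp\big(-\tfrac14\Lambda^{(k_0-1-k)m}\big).$$

The sum over $k<k_0$ is bounded independently of $n$ and $t$. On these blocks, $\|v^k\|+\|\tilde x^k\|=O(\|x^k\|)$. ∎

### A.4 Proof of Theorem 1

By rescaling, it suffices to treat $\beta=\eta=1$ and $\delta=\sigma$.

**Regularity of the force.** Put $\|x\|_H^2=\sum_k(\langle y^k,Hy^k\rangle+\|c^k\|^2)$. We claim that any two states $x,x'$ of the ideal process, with forces $v,v'$, satisfy

$$\|v-v'\|\le5\kappa\|x-x'\|_H,\qquad\|\tilde x-\tilde x'\|\le2\|x-x'\|_H,\qquad|\langle v',\tilde x-x\rangle|\le\kappa\|x-x'\|_H^2.\tag{5}$$

With the gates held fixed, the first two bounds hold with constants $3\kappa$ and $\sqrt2$. All coordinates are $O_\kappa(1)$, so changing the gates adds a vector whose squared norm is at most

$$O_\kappa(m)\sum_k(Y_k-Y_k')^2\le O_\kappa(\nu_m)\|x-x'\|_H^2.$$

In the third bound, block $k$ contributes only if $Y'_{k-1}<0.2$ and $Y_{k-1}>0.3$. It then contributes $O_\kappa(m)$, so the same display bounds the total. Lemma 1 gives Eq. (5) for large $m$.

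**Coordinates and symmetry.** Let $z=(x,u,s)$, where $u\in\mathbb R^{2n}$ and $s$ has one coordinate for each element of $\{\pm1\}^{L-1}$. The actual model is

$$w=\big((\sqrt{Q_\ell}\,x_\ell)_\ell,\ u,\ s\big).$$

A gradient step in $w$ thus moves $x_\ell$ by $-Q_\ell^{-1}$ times the partial gradient in $x_\ell$.

Index the nodes by $g\in\{\pm1\}^L$. A level-$j$ group consists of the nodes that agree in $g_{j+1},\dots,g_L$. Let $j(\ell)=1+\log_2Q_\ell$ be the level that aggregates every $Q_\ell$ rounds. Let $g$ act on $z$ by fixing $y$ and mapping

$$c_\ell\mapsto g_{j(\ell)}c_\ell,\qquad u\mapsto g_1u,\qquad\mathbf e_p\mapsto g_1\mathbf e_{p\cdot(g_2,\dots,g_L)}.$$

Here the $\mathbf e_p$ are the basis vectors for $s$, and the product in the subscript is coordinatewise. Fix one basis vector $\mathbf e$. Its $2^L$ images are distinct.

**Interpolation.** Define

$$\|z\|_W^2=\tfrac13\|x\|_H^2+\tfrac12\|u\|^2+\tfrac12\|s\|^2,\qquad W(z)=\tfrac12\|z\|_W^2.$$

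The dual norm satisfies $\|\cdot\|_*\le\sqrt6\|\cdot\|$. For each state $x$ of the ideal process, prescribe values $q$ and gradients $\nabla q$ at three points as follows. Include all images of these data under the symmetries.

| Point $z$ | $q$ | $\nabla q$ |
|---|---|---|
| $(x,\ 0,\ 0)$ | $0$ | $(0,\ 0,\ 0)$ |
| $(x,\ 0,\ \sigma\mathbf e)$ | $0$ | $(0,\ -v/\sqrt\kappa,\ 0)$ |
| $(x,\ v/\sqrt\kappa,\ \frac32\sigma\mathbf e)$ | $\langle v,\tilde x\rangle$ | $(v,\ \sqrt\kappa\,\tilde x,\ 0)$ |

We claim that every pair of data points satisfies

$$|q-q'-\langle\nabla q',z-z'\rangle|\le\tfrac1{20}\|z-z'\|_W^2,\qquad\|\nabla q-\nabla q'\|_*\le\tfrac1{20}\|z-z'\|_W.\tag{6}$$

If $s\ne s'$, then $\|s-s'\|\ge\sigma/2$. By Lemma 3, all $q$ and $\nabla q$ are bounded independently of $n$ and $\sigma$. Eq. (6) therefore holds for a large constant $\sigma$. If $s=s'=0$, it is trivial.

Otherwise, after a symmetry, both points lie in the same row of the table. By Eq. (5), the gradients differ by $O(\sqrt\kappa)\|x-x'\|_H$, with an absolute constant. The first left-hand side in Eq. (6) vanishes for the second row. For the third row, note that $\psi_k=1$ wherever $v^k\ne0$, so $\langle v',x'\rangle=\langle v',\tilde x'\rangle$. That left-hand side is therefore

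$$|\langle v-v',\tilde x-\tilde x'\rangle+\langle v',\tilde x-x\rangle|\le11\kappa\|x-x'\|_H^2.$$

A small absolute $\kappa$ gives Eq. (6).

We use the interpolation theorem of Taylor et al. (2017). In a Euclidean space, finitely many prescribed values and gradients extend to a convex 1-smooth function if

$$f-f'-\langle\nabla f',z-z'\rangle\ge\tfrac12\|\nabla f-\nabla f'\|_*^2\quad\text{for all pairs.}$$

The countable case follows by Arzelà–Ascoli. The data $\frac12W+q$ meet this condition in the norm $\|\cdot\|_W$, since $\frac14-\frac1{20}\ge\frac12(\frac12+\frac1{20})^2$. Let $F_0$ be an extension, averaged over the symmetries, and set

$$F=F_0+\tfrac12W,\qquad F_g=F-\sigma\langle g\cdot\mathbf e,\ s\rangle.$$

At the data points, $F$ has the values and gradients of $W+q$. For large $L$ we have $\|z\|_W^2\le\frac12\|w\|^2$, so $F$ is 1-smooth in $w$. The linear terms cancel in each level-1 pair, so the hierarchy is perfectly IID. Since $F_0$ and its gradient vanish at $0$, we have $w^*=0$ and

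$$F-F(w^*)\ge\tfrac12W\ge\|y\|^2/24.\tag{7}$$

**Comparison with the ideal process.** From here on, implicit constants may depend on $\kappa,m,\Lambda,\sigma$. By symmetry, node $g$ always holds $g\cdot z$, where $z$ is the state of node $(1,\dots,1)$. The aggregation after round $t$ zeroes $u$, $s$, and exactly those $c_\ell$ with $Q_\ell\mid t$.

Start a round at $(x(t),0,0)$. If $x$ were held fixed, the node would visit the three points of the table in order, and its three $x$-gradients would sum to $a(x(t))$. In fact $x$ moves by $O(\sqrt n/Q_1)$, and $\nabla F$ is $O(1)$-Lipschitz in $z$. The outcome of the round therefore differs from $(x(t+1),0,0)$ by $O(\sqrt n\,Q_1^{-3/2})$ in the norm of $w$.

Gradient steps and aggregations are nonexpansive in $w$. For two starts with $u=s=0$, cocoercivity shows that the first step lowers the squared distance by at least

$$\langle\nabla F(z)-\nabla F(z'),z-z'\rangle\ge\|x-x'\|^2/12\ge\|w-w'\|^2/(12Q_n).$$

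Each round thus contracts distances by a factor $1-1/(24Q_n)$. Summing the errors and converting back to $x$, the actual state stays within

$$O(\sqrt n\,Q_n/Q_1^2)=O(\sqrt n\,\Lambda^{-n})$$

of the ideal state at all times. Global aggregations occur at multiples of $\Lambda Q_n$ rounds. Lemma 2 and Eq. (7) then give excess loss at least $n/40=\Omega(L\sigma^2)$ for large $L$.

**Lipschitz losses.** Every visited point is within $o(1)$ of a data point in the coordinates $z$. Its gradient in $w$ therefore has norm at most a constant $\rho_0$. Replace $F$ by its infimal convolution with $\rho_0\|w\|$. The new function is convex, 1-smooth, and $\rho_0$-Lipschitz. It has the same value and gradient wherever $\|\nabla F\|\le\rho_0$, so the run is unchanged. ∎

## B. Upper Bounds for Group Federated Learning

### B.1 Proof Outline

We identify a property of a gradient step that survives both averaging and repetition. The property forces the loss to be almost monotone along every orbit, which removes the logarithm. Notation in this appendix is independent of Section 5.

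Let $f$ be convex and differentiable, and let $e\ge0$. For a map $S$, write

$$A=I-S,\qquad\mathcal D(x,y)=\|x-y\|^2-\|Sx-Sy\|^2,\qquad E(x)=f(x)-f(Sx)+e.$$

**Definition 3 (Regular Map).** The map $S$ is *$(f,e)$-regular*, with constants $K\ge1$ and $0<\gamma\le\frac12$, if $\mathcal D\ge0$ and there are affine functions $\ell_x$ of slope $Ax$ such that, for all $x,y,z$:

- **(R1)** $\|Sx-z\|^2\le\|x-z\|^2-2(f(Sx)-f(z)-e)$.
- **(R2)** $|\ell_x(x)-f(x)|\le KE(x)$.
- **(R3)** $\|Ax-Ay\|^2\le K\varepsilon$.
- **(R4)** $\ell_x(z)\le\ell_y(z)+\mathcal D(y,z)+K\varepsilon$.

Here $\varepsilon=\min\{E,E^{1-\gamma}\mathcal D(x,y)^\gamma\}$ and $E=\max\{E(x),E(y),E(z)\}$.

Taking $z=x$ in (R1) gives $\|Ax\|^2\le2E(x)$. Regularity is preserved when lengths are scaled by $t$ and $f,e$ by $t^2$. Below, $C$ depends only on $K$ and $\gamma$.

### B.2 Gradient Steps and Averages

**Lemma 4.** If $f$ is convex and 1-smooth, then $I-\nabla f$ is $(f,0)$-regular with $K=8$ and $\gamma=\frac12$.

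*Proof.* Let $\ell_x$ be the tangent plane at $x$. Then (R1) is the standard gradient-step inequality, and (R2) is trivial. Cocoercivity gives

$$\mathcal D(x,y)\ge\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2.$$

Together with $\|Ax-Ay\|^2\le8E$, this proves (R3). It also gives $\ell_x(z)\le f(z)\le\ell_y(z)+\mathcal D(y,z)$, which proves (R4). ∎

**Lemma 5.** Let $S_k$ be $(f_k,e_k)$-regular with constants $K,\gamma$, and let $p_k$ be probability weights. Put $f=\sum p_kf_k$, and suppose that $\sum p_k\|\nabla f_k-\nabla f\|^2\le s^2$ everywhere. Then $S=\sum p_kS_k$ is $(f,\sum p_ke_k+s^2)$-regular with constants $6K,\gamma$.

*Proof.* Let $V^2=\sum p_k\|S_kx-Sx\|^2$. Convexity gives $\sum p_kf_k(S_kx)\ge f(Sx)-sV$. Averaging (R1) and using $2sV-V^2\le s^2$ proves (R1) for $S$.

Let $\bar E=\sum p_kE_k(x)$. Then $V^2\le2\bar E$, so $sV\le s^2+\bar E/2$ and hence $\bar E\le2E(x)$. Also $\sum p_k\mathcal D_k\le\mathcal D$. Take $\ell_x$ to be the average of the given affine functions. Properties (R2)–(R4) follow from Jensen's inequality, because $\varepsilon$ is concave, nondecreasing, and homogeneous in $(E,\mathcal D)$. ∎

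### B.3 Orbits of a Regular Map

Let $S$ be regular. Call an orbit $x_j=S^jx_0$, $0\le j\le m$, *normalized* if

$$\max_jf(x_j)-\min_jf(x_j)+e\le1.$$

Put $d_k(r)=\|x_{r+k}-x_r\|^2$. This is nonincreasing in $r$, with decrement $\mathcal D(x_r,x_{r+k})$.

Write $\varphi(x)=\ell_x(x)$ and $b(x,y)=\varphi(y)-\ell_x(y)$. For points of a normalized orbit with indices below $m$, applying (R4) to $(x,y,y)$ and $(y,x,y)$ gives

$$|b(x,y)|\le\mathcal D(x,y)+K\mathcal D(x,y)^\gamma.\tag{8}$$

**Lemma 6.** A normalized orbit satisfies $d_k(r)\le Ck\,(k/(k+r))^\gamma$ whenever $r+k\le m$.

*Proof.* Summing (R1) with $z=x_r$ gives $d_k(r)\le2k$, which settles $r<k$. For $k\le n\le m-k$, use the identity

$$d_k(r)=\sum_{j=r}^{r+k-1}\big[\varphi(x_r)-\varphi(x_{r+k})-b(x_j,x_r)+b(x_j,x_{r+k})\big]$$

and sum it over $0\le r<n$. By (R2), the $\varphi$-terms telescope to at most $Ck^2$. For each fixed lag of at most $k$, the $\mathcal D$-terms telescope to at most $2k$. Eq. (8) and Jensen's inequality give $n\,d_k(n)\le Ck\,(k+n(k/n)^\gamma)$. ∎

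**Lemma 7.** There is $C_1=C_1(K,\gamma)$ such that $f(S^mx)\le f(x)+C_1e$ for all $x$ and $m$.

*Proof.* Pass to the part of the orbit with the largest rise in $f$. We may then assume that $f(x_0)\le f(x_r)\le f(x_m)$ for all $r$ and that $M=f(x_m)-f(x_0)>0$. Scale so that $M+e=1$.

Let $a_k$ be the mean of $\varphi(x_r)$ over $I_k=\{m-k,\dots,m-1\}$. The mean of $E(x_r)$ over $I_k$ is at most $e$. Summing (R1) with $z=x_0$ gives $\sum_r(f(x_r)-f(x_0))\le me$. By (R2) and $E(x_{m-1})\ge0$,

$$a_1\ge f(x_m)-(K+1)e,\qquad a_k\le f(x_0)+(K+m/k)e.\tag{9}$$

For $k\le m/4$, average the identity

$$\varphi(x_j)-\varphi(x_r)=\langle Ax_j,x_j-x_r\rangle-b(x_j,x_r)$$

over $j\in I_k$ and $r\in I_{2k}$. By Lemma 6,

$$2\sum_{j\in I_k}\langle Ax_j,x_j-x_r\rangle\le\|x_{m-k}-x_r\|^2+\sum_{j\in I_k}\|Ax_j\|^2\le Ck(k/m)^\gamma.$$

For each lag $i<2k$, the terms $\mathcal D(x_j,x_r)$ sum to at most $2d_i(m-2k)$. Their overall mean is therefore at most $C(k/m)^\gamma$. Eq. (8) yields $a_k-a_{2k}\le C(k/m)^{\gamma^2}$.

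Sum this over the powers of two $k\le c'm$, where $c'=c'(K,\gamma)$ is small. If $k_0$ is the least power of two exceeding $c'm$, we obtain $a_1\le a_{k_0}+\frac12$. Eq. (9) gives $M\le\frac12+Ce$. Since $M+e=1$, it follows that $M\le C_1e$. ∎

**Lemma 8.** For every $m$, the map $S^m$ is $(mf,(2C_1+1)me)$-regular, with constants depending only on $K$ and $\gamma$.

*Proof.* Summing (R1) and using Lemma 7 proves (R1) for $S^m$. Take $\sum_{j<m}\ell_{x_j}$ as the affine function at $x_0$.

Given three starting points, scale so that the quantity $E$ for $S^m$ equals $m$. (If it is zero, the orbits are constant and the claims follow by summation.) By Lemma 7, the three orbits $x_j,y_j,z_j$ are normalized. Taking the three points equal, (R2) follows from (R2) for $S$ and

$$\Big|2\sum_{j<m}\langle Ax_j,x_0-x_j\rangle\Big|=\Big|\|x_m-x_0\|^2-\sum_{j<m}\|Ax_j\|^2\Big|\le2m.$$

Put $Z_j=x_j-y_j$, $\mathcal D_j=\mathcal D(x_j,y_j)$, and $\varepsilon_j=\min\{1,\mathcal D_j\}^\gamma$. Let

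$$\lambda=\min\Big\{1,\ \frac1m\sum_{j<m}\mathcal D_j\Big\}^{\gamma/4},$$

so that $\sum\varepsilon_j\le m\lambda^4$. We prove the following bound, which implies (R3):

$$\max_j\|Z_j-Z_0\|^2\le Cm\lambda^\gamma.\tag{10}$$

We always have $\|Z_j-Z_i\|^2\le8|j-i|$, which settles $\lambda\ge1/10$. If $m\lambda^2\le1$, then (R3) for $S$ bounds the left-hand side by $Km^2\lambda^4\le Km\lambda^2$.

Otherwise, put $k=\lceil m\lambda^2\rceil$ and $n=\lceil m\lambda\rceil$. For $r\le j<r+k<m$, apply (R4) to $(x_j,y_j,y_{r+k})$ and to $(y_j,x_j,x_{r+k})$. This gives

$$\begin{aligned}\|Z_{r+k}-Z_j\|^2-\|Z_{r+k}-Z_{j+1}\|^2&=\mathcal D_j-2\langle Ax_j-Ay_j,Z_{r+k}\rangle\\&\le\mathcal D_j+4K\varepsilon_j+2\mathcal D(x_j,x_{r+k})+2\mathcal D(y_j,y_{r+k}).\end{aligned}$$

Sum over $j$ and over $n\le r<m-k$. Using $\sum\mathcal D_j\le m\lambda^4$, telescoping, and Lemma 6, we get

$$\sum_r\|Z_{r+k}-Z_r\|^2\le Ckm\lambda^4+Ck^2(k/n)^\gamma\le Ck^2\lambda^\gamma.$$

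Some residue class modulo $k$ contributes at most $Ck\lambda^\gamma$. It has at most $m/k$ terms, so $Z$ moves by at most $C\sqrt{m\lambda^\gamma}$ along it. Every index lies within $Cm\lambda$ of this progression. This proves Eq. (10).

For (R4), sum (R4) for $S$ over the triples $(x_j,y_j,z_j)$. The errors total at most $Km\lambda^4$. Moving the evaluation points from $z_j$ to $z_0$ adds

$$\mathcal I=\sum_{i<j<m}\langle Z_{j+1}-Z_j,\ z_{i+1}-z_i\rangle.$$

We bound this sum by a dyadic form of the argument of Young (1936). Let $V_k(z)^2$ be the sum of squared increments of $z$ over consecutive intervals of length $k$, with the last interval truncated. Lemma 6 and Eq. (10) give

$$V_k(z)^2\le Cm(k/m)^\gamma,\qquad V_k(Z)^2\le Cm\min\{1,\lambda^\gamma m/k\}\le Cm(\lambda^\gamma m/k)^{\gamma/2}.$$

Each pair $i<j$ lies in opposite halves of exactly one dyadic interval. Summing over the powers of two $k<m$ gives

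$$|\mathcal I|\le\sum_kV_k(Z)V_k(z)\le Cm\lambda^{\gamma^2/4}.$$

Thus (R3) and (R4) hold with exponent $\gamma^3/16$. ∎

### B.4 Proof of Theorem 3

Let $S_a$ be the map that a level-$j$ group $a$ computes in one of its periods. For a node, let it be one gradient step. Then

$$S_a=\sum_{b:\,b^+=a}\frac{\alpha_b}{\alpha_a}S_b^{\tau_j}.$$

By Lemmas 4, 5, and 8, the map $S_a$ is $(\eta P_jF^a,e_a)$-regular with constants depending only on $j$. Put $\epsilon_j=\sum_a\alpha_ae_a/(\eta P_j)$, summed over level $j$. The same lemmas give $\epsilon_0=0$ and

$$\epsilon_j\le C'_j\,\epsilon_{j-1}+\eta P_j\zeta_j^2,$$

where $C'_j$ depends only on $j$. Apply Lemma 8 to the top map with $m=T/P_L$, and use (R1) with $z=w^*$. Dividing by $2\eta T$ proves the theorem. ∎

### B.5 Proof of Theorem 2

Put $f=\eta\tau_1F$ and $n=T/\tau_1$. Every level-1 map satisfies (R1) for this same $f$. The weighted mean of the slacks is $\bar e=(\eta\tau_1\zeta_1)^2$.

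Let $X_t$ list the models of the level-1 groups after $t$ rounds, and equip such lists with the $\alpha$-weighted norm. Write $\mathbf f(X)=\sum_a\alpha_af(X_a)$. Aggregations are orthogonal projections that do not increase $\mathbf f$.

Given a list $U_s$, obtain $U_t$ for $t>s$ by applying only the subsequent aggregations. Then

$$\|X_{t+1}-U_{t+1}\|^2\le\|X_t-U_t\|^2-2\big(\mathbf f(X_{t+1})-\mathbf f(U_s)-\bar e\big).$$

Let $\mu_k$ be the mean of $\mathbf f(X_t)$ over the last $k$ rounds. Taking every entry of $U_0$ equal to $w^*$ gives $\mu_n\le f(w^*)+D^2/(2n)+\bar e$.

Taking $s=n-k$ and $U_s=X_s$ gives $\mu_k\le\mathbf f(X_{n-k})+\bar e$, and hence $\mu_k\le\mu_{k+1}+\bar e/(k+1)$. Therefore

$$f(w(T))=\mu_1\le\mu_n+\bar e\ln n.$$

Dividing by $\eta\tau_1$ completes the proof. ∎
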